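# Perturbation Cannot Repair the Max Backup in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— In deterministic planning, Monte-Carlo tree search (MCTS) often values a sub-tree by the best return found in it. This max backup underestimates poorly optimized sub-trees, and Jin, Park, and Lee proposed to compensate by randomly perturbing confidence bounds. We prove that this approach fails on typical long-horizon instances. On a tree of depth $H$ with independent Gaussian edge rewards, the optimal return is of order $H$. Their algorithm is, to first order, no better than blind sampling. Upper confidence bounds, with any exploration constant and light-tailed perturbations, beat blind sampling by at most a constant factor up to stretched-exponential budgets. After an asymptotically negligible terminal reward is added, a perturbed bonus of any distribution obtains only $H^{1/2+o(1)}$ at every polynomial budget. The backup is responsible: one of the failing rules obtains a constant fraction of the optimum in polynomial time when maxima are replaced by averages. We also show that every planner that sees only returns needs $H^{2-o(1)}$ simulations.**

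## I. Introduction

A task planner must choose among exponentially many action sequences, so it can simulate only a tiny fraction of them. MCTS allocates the simulations by running a bandit rule at every node, usually an upper confidence bound as in UCT [2]. A useful guarantee must therefore apply long before the tree has been enumerated.

Jin, Park, and Lee [1] identified an obstacle in this regime. The value of a sub-tree has an *optimization error*, because its best plan has not yet been found, and a confidence bound designed for noise does not account for this error. They proposed perturbation-based best arm identification (PBAI), which backs up best returns and randomizes the confidence widths so that underestimated sub-trees are revisited. Their work raises a general question: is there a bonus or perturbation that makes this kind of search efficient on long horizons?

In this paper, we give a negative answer on the standard random-tree model, for broad classes of rules. The instances contain no planted traps and no observation noise, and they are easy for other methods. We make three contributions.

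1. With max backups and $T$ simulations, PBAI and light-tailed confidence rules have expected best return $O(\sqrt{H\ln(HT)})$ over a very large range of budgets (Theorems 1 and 2). For $T\ge H$, this is the order attained by blind sampling.
2. If plans also carry a small random terminal reward, then a perturbed bonus fails at every polynomial budget, whatever its distribution (Theorem 3). No tail or moment condition is imposed.
3. Changing only the backup can reduce the required budget from stretched-exponential to polynomial (Theorem 4 and Corollary 1). No method based on returns can reduce it below $H^{2-o(1)}$ (Theorem 5).

## II. Related Work

### A. Search Algorithms on Random Trees

Karp and Pearl [3] introduced search on trees with independent edge costs. When individual edges can be read, bounded lookahead finds a near-optimal path in linear time. Pemantle [4] proved lower bounds on how the cost depends on the accuracy. Addario-Berry and Maillard [5] determined the algorithmic threshold for a family of Gaussian trees. In their Section 4, they also sketch an algorithm that reads only leaf values, averages them, and uses $H^{2+o(1)}$ queries. Our Theorem 4 implements their averaging idea as a local MCTS rule, and Theorem 5 shows that their exponent is optimal. These works do not analyze MCTS selection rules.

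### B. Monte-Carlo Tree Search

Coquelin and Munos [6] and Orseau and Munos [7] constructed special chains on which UCT and its polynomial variants are extremely slow. We borrow their device of tracking how visit counts shrink along a path. Convergence results for polynomial bonuses [8] and for best arm identification in trees [9] do not give budgets polynomial in the depth for our model. PBAI applies a perturbed form of the UGapE rule [10] at every node.

The choice between maxima and averages has been discussed since Coulom [11]. Max backups are used in planning [12], [13], compared experimentally in [14], and motivated through extreme value theory in [15]. A drawback of averaging is analyzed in [16]. We know of no earlier proof that max backups are superpolynomially worse than averages on typical deterministic trees. Our count of non-greedy moves is related to limited discrepancy search [17].

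## III. Problem Formulation

Fix $K\ge2$ and consider the complete $K$-ary tree of depth $H$. The height $h(v)$ of a node is its distance to the leaves. We identify each non-root node $v$ with the edge above it, which has reward $X_v\sim\mathcal N(0,1)$. Each leaf $z$ also has a terminal reward $\xi_z\sim\mathcal N(0,\sigma^2H)$, where $\sigma\in[0,1]$. All rewards are independent and are drawn once, so each instance is deterministic.

Let $S(v)$ be the sum of the edge rewards from the root to $v$. The return of the plan $z$ is
$$Y(z):=S(z)+\xi_z .$$
The case $\sigma=0$ is the classical model. The term $\xi_z$ can be read as a motion-level reward attached to a complete task plan. The optimal return $V_\star:=\max_zY(z)$ satisfies
$$e_KH\le \mathbb E V_\star\le H\sqrt{2(1+\sigma^2)\ln K},\tag{1}$$
where $e_K$ is the expected maximum of $K$ independent standard normal variables. The lower bound comes from the greedy path, and the upper bound from the Gaussian maximal inequality. The same inequality shows that the terminal rewards change $\mathbb EV_\star$ by only $O(\sigma H)$.

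A planner simulates plans $z_1,\dots,z_T$. We write $Y_t:=Y(z_t)$ and measure performance by
$$R_T:=\max_{t\le T}Y_t .$$
The benchmark is *blind sampling*: $T$ plans, fixed in advance, that separate within the first $\lceil\log_KT\rceil$ levels. If $T\to\infty$ and $\ln T=o(H)$, it obtains
$$\mathbb ER_T=(1-o(1))\sqrt{2(1+\sigma^2)H\ln T}.\tag{2}$$

Throughout, $\ell:=\ln(HT)$ and $H$ is sufficiently large. Constants, including the threshold for $H$, may depend on $K$ and on the exponents $\alpha,b$ below, but on nothing else. "With high probability" (whp) means with probability $1-O(H^{-2})$.

### A. Overview

A single simulation contributes only about $\sqrt{H\ell}$ to the return of any plan. A plan with return of order $H$ must therefore combine pieces discovered by many simulations. Under a max backup, a new branch can attract sustained effort only if one of its returns comes close to a current record. A Gaussian return that comes close to a record has a constant probability of exceeding it by about $\sqrt{H/\ell}$. Hence many pieces would force the record to grow faster than those same pieces can pay for. Heavy-tailed perturbations create searches within searches, and we apply this argument recursively to them.

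## IV. Limits of Perturbation-Based Exploration for Monte-Carlo Tree Search

### A. Value Estimation

As in [1, Algorithm 3], every simulation walks from the root to a leaf and updates every node on its path. We use no discounting. During simulation $t$, all statistics refer to simulations $1,\dots,t-1$. Let $n(v)$ be the number of those simulations that passed through $v$. The *max backup* is
$$Q(v):=\max\{Y_s: s<t,\ \text{simulation } s\text{ passed through }v\}.$$
This is the exact Bellman backup on the explored tree. It differs from the action value in [1] by a prefix reward common to all siblings, which affects no decision. The *mean backup* replaces the maximum by the average of the same returns. Max backups are used unless we say otherwise.

### B. Action Selection

If the current node $v$ has an unvisited child, one such child is chosen uniformly at random. Otherwise $v$ is *fully expanded*, and one of the following rules is applied. Here $N:=n(v)$, ties are broken at random, and the perturbations $g_a$ are drawn afresh and i.i.d. over the children $a$. All parameters and distributions may be tuned to $H$, $T$, and $\sigma$.

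*1) Top-two rules.* Two children are nominated, by any function of the statistics and the perturbations. The one with the larger $g_a/n(a)$ is selected. The perturbations are positive, and their distribution may depend on the depth and on $N$. PBAI has this form by [1, (5) and (7)].

*2) Index rules.* The selected child maximizes
$$Q(a)+g_a\,\psi(N)\left(\frac{N}{n(a)}\right)^{b}.\tag{3}$$
Here $b>0$, the function $\psi\ge0$ is non-increasing, and $g_a\ge0$ has an arbitrary distribution. These ingredients are the same at every node. The class contains UCT, the polynomial bonuses $cN^{b'}/n(a)^b$ with $b'\le b$, and perturbations of these bonuses with arbitrarily heavy tails.

We call (3) a *$\kappa$-confidence rule* if $b=1/2$ and, for some $c>0$ and all $K\le N\le T$,
$$c\le\psi(N)\sqrt N\le\kappa c,\qquad \mathbb P(g\ge1)\ge\tfrac12,\qquad \mathbb P(g>\kappa)\le(HT)^{-4}.\tag{4}$$
Monotonicity of $\psi$ is not needed in this case, and the exploration constant $c$ is unrestricted. UCT satisfies (4) with $\kappa=O(\sqrt\ell)$. So does UCT with its bonus multiplied by a fixed positive sub-Gaussian perturbation.

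*3) Explore-then-greedy.* Given an integer $m\ge1$, a least-visited child is selected while $N<Km$. Afterwards, a child with the largest backed-up value is selected.

### C. Theoretical Analysis

A node on the path of simulation $t$ is *old* if it was visited earlier. The edges not traversed earlier form the *fresh part* of the path, which is a suffix of length $h_t$. If $h_t\ge1$, the *fresh reward* $Z_t$ is the sum of these edge rewards and $\xi_{z_t}$. Otherwise $Z_t:=0$.

Let $\mathcal F_t$ contain all choices and rewards encountered before simulation $t$, together with the path of simulation $t$. Given $\mathcal F_t$, the rewards of the fresh part have their original distribution. In particular, if $h_t\ge1$, then $Z_t\sim\mathcal N(0,s_t^2)$ with $s_t^2:=h_t+\sigma^2H$.

Define the event $\mathcal E$ by the following conditions, for every $t\le T$:

- Every run of $j$ consecutive edges in the fresh part has total reward at most $3\sqrt{j\ell}$ in absolute value.
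- $|\xi_{z_t}|\le3\sigma\sqrt{H\ell}$, and $|Z_t|\le3s_t\sqrt\ell$ if $h_t\ge1$.

By a union bound, $\mathcal E$ holds whp. On $\mathcal E$, every traversed edge has $|X_v|\le3\sqrt\ell$.

Suppose that $h_t\ge1$, and let $\theta$ and $0<\Delta\le s_t/\sqrt\ell$ be $\mathcal F_t$-measurable. We say that simulation $t$ *approaches $\theta$ within $\Delta$* if
$$Y_t\ge\theta-\Delta\quad\text{and}\quad \mathbb E[Y_t\mid\mathcal F_t]+3s_t\sqrt\ell\ge\theta-\Delta .$$
On $\mathcal E$, the first condition implies the second.

**Lemma 1.** *Given $\mathcal F_t$ and given that simulation $t$ approaches $\theta$ within $\Delta$, the probability that $Y_t\ge\theta+\Delta$ is at least $p_0:=e^{-12}$.*

We next describe the nodes at which a rule still divides its visits. A *hot set* is a set of pairs $(h,N)$ that contains all pairs with $N=0$ and is closed under decreasing either coordinate. A node $v$ is *hot* if $(h(v),n(v))$ belongs to the set, and *cold* otherwise. Thus the descendants of a hot node are hot, and a hot node was hot at all earlier times. For $0<p\le1/2$, put
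$$L:=\lceil310\ell/p\rceil,\qquad G(h):=6\sqrt\ell\,\big(L+\sqrt h+\sigma\sqrt H\big).\tag{5}$$
A rule is *$p$-balancing* if the following holds at every hot, fully expanded node $v$ whose children's values differ by at most $G(h(v))$: a child with more than $(1-p)n(v)$ visits is selected with probability at most $1-p$.

**Lemma 2.** *Under a $p$-balancing rule, whp every simulation passes through at most $L$ old hot nodes.*

A step from a fully expanded node $v$ to a child $a$ has *loss* $Q(v)-Q(a)\ge0$.

**Lemma 3.** *Under any rule of the form (3), whp every simulation makes at most $140\ell$ steps with positive loss.*

All proofs are given in the Appendix. We first apply the lemmas to PBAI.

**Theorem 1.** *For every top-two rule, every $\sigma\in[0,1]$, and every $T$,*
$$\mathbb ER_T\le\sqrt{2(1+\sigma^2)H\ln T}+C\ell .$$

By (2), PBAI has no first-order advantage over blind sampling. It needs $e^{\Omega(H)}$ simulations to obtain any fixed fraction of $\mathbb EV_\star$. The reason is that a top-two rule never concentrates its visits. The next theorem covers rules that do.

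**Theorem 2.** *Let $\sigma=0$ and $\ell,\kappa\le H^{1/50}$. Every $\kappa$-confidence rule, and every explore-then-greedy rule, satisfies*
$$\mathbb ER_T\le C\sqrt{H\ln(HT)} .$$

Thus $T$ simulations of such a search are worth no more than $(HT)^{O(1)}$ blind samples. We now remove every restriction on the distribution of the perturbation.

**Theorem 3.** *For all $\alpha,b>0$ there is a constant $A$ with the following property. For every $\sigma\in(0,1]$, every $T\le H^\alpha$, and every index rule with exponent $b$,*
$$\mathbb ER_T\le\sqrt H\left(\frac{\ln H}{\sigma}\right)^{A}.$$

For example, $\sigma=1/\ln H$ changes the optimum by $o(H)$, and every index rule then obtains at most a fraction $H^{-1/2+o(1)}$ of it. Averaging behaves differently.

**Theorem 4.** *Let $\sigma\in[0,1]$. With mean backups, explore-then-greedy with $m=H^4$ and $T\ge KH^5$ satisfies*
$$\mathbb ER_T\ge\Big(e_K\sqrt{K/(K-1)}-o(1)\Big)H .$$

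**Corollary 1.** *Let $K=2$ and $\sigma=0$, and use explore-then-greedy with $m=H^4$. With mean backups, $\mathbb ER_T\ge\frac23\mathbb EV_\star$ after $2H^5$ simulations. With max backups, $\mathbb ER_T=O(H^{-0.49})\,\mathbb EV_\star$ for all $T\le\exp(H^{1/50})/H$.*

Finally, we bound what any backup can achieve.

**Theorem 5.** *Let $\sigma\in[0,1]$. Every randomized planner that chooses plans using only the earlier plans and their returns satisfies*
$$\mathbb ER_T\le C\,T^{1/4}\sqrt{H\ln(HT)} .$$
*Hence $\Omega(H^2/\ln^2H)$ simulations are necessary to obtain a fixed fraction of $\mathbb EV_\star$.*

## V. Results and Analysis

Table I compares the bounds with the optimum, which is $\Theta(H)$.

**TABLE I: Expected best return**

| Rule | Backup | $\sigma$ | Budget | $\mathbb ER_T$ |
|---|---|---|---|---|
| Blind sampling | none | $0$ | $1\ll T\le e^{o(H)}$ | $\sim\sqrt{2H\ln T}$ |
| PBAI | max | $0$ | any | $\le\sqrt{2H\ln T}+O(\ell)$ |
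| UCT, light-tailed perturbations | max | $0$ | $\ell\le H^{1/50}$ | $O(\sqrt{H\ell})$ |
| Any index rule | max | $H^{-o(1)}$ | polynomial | $\le H^{1/2+o(1)}$ |
| Explore-then-greedy | mean | any | $KH^5$ | $\Theta(H)$ |

The failure bound stated in [1, Theorem 2] is at most of order $(KT)^{H+1}e^{-T/2}$, which is already small for $T$ of order $H\ln H$. Theorem 1 shows that no such bound can hold for the returned plan with a constant uniform in $H$. Indeed, all rewards here are $O(H)$ whp, and Theorem 1 applies whatever reward bound is supplied to PBAI.

Our negative results concern full-depth simulations with backed-up returns. They do not cover searches guided by an informative heuristic or by individual edge rewards. We have not proved Theorem 3 for $\sigma=0$, and we have not optimized the exponent $1/50$.

## VI. Conclusions

The optimization error identified in [1] dominates on long horizons: on Gaussian trees, the max-backup searches studied here miss almost all of the attainable return. Tuning or perturbing the bonus does not remove this error, whereas changing the backup can. It remains open whether heavy-tailed perturbations also fail without terminal rewards, and whether unmodified UCT with mean backups obtains a return linear in $H$ at a polynomial budget.

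## Appendix: Proofs

### A. Two Standard Facts

**(F1)** Consider at most $2HT$ adaptively generated sequences of at most $HT$ trials each. Suppose that every trial succeeds with conditional probability at least $p$. Then whp every $j$ consecutive trials of every sequence contain at least $pj/2-32\ell$ successes.

This is trivial if $pj\le64\ell$. Otherwise the number of successes dominates a binomial variable, so the Chernoff bound gives failure probability at most $e^{-pj/8}\le e^{-8\ell}$. A union bound completes the proof. When there is one sequence per visited node, we index the nodes in order of first visit.

**(F2)** The largest absolute reward of a path segment, with or without its terminal reward, has second moment $O(H^2)$. This is because there are $O(HK^H)$ segments, each Gaussian with variance at most $2H$. By the Cauchy–Schwarz inequality, an event of probability $\varepsilon$ contributes $O(H\sqrt\varepsilon)$ to the expectation of any such reward. The complement of a whp event therefore contributes $O(1)$.

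### B. Proofs of the Lemmas

*Proof of Lemma 1.* The approach event has the form $\{Z_t/s_t\ge x\}$ with $x\le3\sqrt\ell$. It suffices that $Z_t/s_t\ge x+2/\sqrt\ell$. The standard normal hazard rate at $y$ is at most $\max(y,0)+1$. The conditional probability is therefore at least
$$\exp\Big(-\tfrac{2}{\sqrt\ell}\big(3\sqrt\ell+\tfrac2{\sqrt\ell}+1\big)\Big)\ge e^{-12}.\qquad\blacksquare$$

*Proof of Lemma 2.* For each node $v$, a trial is a visit at which the conditions in the definition of $p$-balancing hold and some child has more than $(1-p)n(v)$ visits. The trial succeeds if another child is selected. We assume $\mathcal E$ and (F1), and use induction on $t$.

Let $v$ be hot in simulation $t$. It was hot in all earlier simulations through it. By induction, the part of each such simulation below $v$ consists of at most $L$ old edges followed by a run of fresh edges. Its return is therefore within $G(h(v))/2$ of $S(v)$. Hence the values of the children of $v$ have always differed by at most $G(h(v))$.

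Suppose that $N=n(v)\ge300\ell/p$ and that a child $w$ has more than $(1-p/8)N$ visits. Then the last $\lfloor N/2\rfloor$ visits to $v$ were consecutive trials, with $w$ as the dominant child. They contain at least $p\lfloor N/2\rfloor/2-32\ell>pN/8$ successes, which is a contradiction. So every child has at most $(1-p/8)N$ visits.

If $N\ge2$, every child has at most $N-1$ visits, because the first two visits went to different children. If $N=1$, the next step goes to an unvisited child. The path therefore contains at most $8\ln T/p+300\ell/p+1\le L$ old hot nodes. $\blacksquare$

*Proof of Lemma 3.* Call a step from a fully expanded node $v$ to $a$ *halving* if $n(a)\le n(v)/2$. A simulation makes at most $\log_2T\le2\ell$ halving steps.

A trial occurs at each fully expanded node having a child $w$ with $n(w)>n(v)/2$ and $Q(w)<Q(v)$. It succeeds if the step is halving. Let $a$ be a child with $Q(a)=Q(v)$, so that $n(a)<n(w)$. With probability at least $1/2$ we have $g_a\ge g_w$. In that case $w$ is not selected, and the trial succeeds.

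By (F1), the number $j$ of trials in a simulation satisfies $j/4-32\ell\le2\ell$, so $j\le136\ell$. Every step with positive loss is halving or occurs at a trial. $\blacksquare$

### C. Proof of Theorem 1

Declare every node hot. Suppose that a child $w$ has more than half of its parent's visits. With probability at least $1/K$, its perturbation is minimal among the children. Then $g_w/n(w)$ is strictly the smallest ratio, so $w$ is not selected. The rule is thus $(1/K)$-balancing, and $L=O(\ell)$.

Apply Lemma 2 to the simulation that first reaches the best explored leaf. Whp,
$$R_T\le\max_{\operatorname{depth}(v)\le L}S(v)+\max_{t\le T}Z_t .$$
The first maximum involves at most $K^{L+1}$ centered Gaussians of variance at most $L$, so its mean is $O(L)$. Each $Z_t$ is sub-Gaussian with variance proxy $(1+\sigma^2)H$, so the second has mean at most $\sqrt{2(1+\sigma^2)H\ln T}$. Fact (F2) finishes the proof. $\blacksquare$

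### D. Proof of Theorem 2

Put $\Delta(h):=\sqrt{\max(h,\sqrt H)/\ell}$.

*Step 1: The hot set.* For a $\kappa$-confidence rule, let $p:=(7000\ell^2\kappa^2)^{-2}$, and declare $(h,N)$ hot if
$$\sqrt N\le280\,\ell\kappa^2c/\Delta(h).$$
Then $L\ell=O(\ell^6\kappa^4)=O(H^{1/5})$. In particular, $L\le H^{1/4}$ and $G(h)\le12\ell\Delta(h)$.

At a hot, fully expanded node, let $w$ have more than $(1-p)N$ visits and let $a$ be another child. With probability at least $1/4$, both $g_a\ge1$ and $g_w\le\kappa$. The bonus of $a$ then exceeds that of $w$ by at least
$$\frac c{\sqrt N}\big(p^{-1/2}-\sqrt2\kappa^2\big)\ge\frac{c}{2\sqrt{pN}}\ge12.5\,\ell\Delta(h)>G(h).$$
Hence the rule is $p$-balancing.

Whp all perturbations are at most $\kappa$, so a step into a visited child $a$ has loss at most $\kappa^2c/\sqrt{n(a)}$. Suppose that a simulation reaches a cold node $u$. All its steps down to $u$ start at fully expanded nodes and enter nodes with at least $n(u)$ visits. By Lemma 3, whp every such simulation sees
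$$Q(u)\ge Q(\text{root})-\Delta(h(u))/2.\tag{6}$$

For explore-then-greedy, declare $N<Km$ hot. The rule is $(1/2)$-balancing, and $L\ell=O(\ell^2)=O(H^{1/5})$. Steps from cold nodes have zero loss, so (6) holds again.

In the next two steps we assume $\mathcal E$, (6), and the conclusion of Lemma 2.

*Step 2: Covering the best plan.* Write $\Delta_t:=\Delta(h_t)$. Call simulation $t$ *competitive* if $h_t\ge\sqrt H$ and it approaches $R_{t-1}$ within $\Delta_t$, where $R_0:=-\infty$. Let $I_t$ be the indicator of this event. Let $\pi$ be the path to the best explored leaf, first reached in simulation $t_\star$.

We claim that every node $u\in\pi$ with $h(u)\ge2\sqrt H$ is traversed, while hot, by a competitive simulation. Observe first that any simulation $r$ passing through $u$ while $u$ is hot has
$$h_r\ge h(u)-L\ge h(u)/2\ge\sqrt H .$$
If $u$ is hot in simulation $t_\star$, that simulation proves the claim.

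Otherwise, let $s$ be the first simulation that passes through $u$ while $u$ is cold. At that time $Q(u)=Y_r$ for some $r<s$, and $u$ was hot in simulation $r$. By (6),
$$Y_r\ge R_{s-1}-\Delta(h(u))/2\ge R_{r-1}-\Delta_r .$$
So $r$ is competitive, which proves the claim.

The edges of $\pi$ therefore fall into three groups:

1. Edges first traversed by a competitive simulation. For each such simulation, these form an initial segment of its fresh part.
2. At most $L$ further edges per competitive simulation.
3. At most $3\sqrt H$ edges near the leaf.

*Step 3: Bounding the pieces.* Let $P_j$ be the sum of the first $j$ fresh edge rewards of simulation $t$, and put $\Lambda:=3+2/p_0$. For $h_t\ge\sqrt H$, define
$$B_j:=P_j-\frac{j}{h_t}Z_t,\qquad A_t:=\max_{0\le j\le h_t}\Big(B_j-\frac{(\Lambda-3)j}{\Delta_t}\Big)\ge0,$$
and set $A_t:=0$ otherwise. On $\mathcal E$, a competitive simulation has $Z_t/h_t\le3/\Delta_t$, and hence $P_j\le A_t+\Lambda j/\Delta_t$.

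Charge $\Lambda/\Delta_t$ to each edge of this segment. An edge whose upper endpoint has height $h\le h_t$ is charged at most $\Lambda\sqrt{\ell/h}$. The total charge along $\pi$ is at most $2\Lambda\sqrt{H\ell}$. Adding the other two groups gives
$$R_T\le(2\Lambda+9)\sqrt{H\ell}+\sum_{t\le T}I_t\big(A_t+3L\sqrt\ell\big).\tag{7}$$

*Step 4: Comparing with the growth of the record.* Given $\mathcal F_t$, the sequence $(B_j)$ is a Brownian bridge on $[0,h_t]$ sampled at the integers. It is independent of $Z_t$, and hence of $I_t$. For $x,\beta>0$, the reflection principle shows that a bridge of length $h$ crosses the line $s\mapsto x+\beta s$ with probability
$$e^{-2x(x+\beta h)/h}\le e^{-2x\beta}.$$
Consequently,
$$\mathbb E[A_t\mid\mathcal F_t,Z_t]\le\frac{\Delta_t}{2(\Lambda-3)}=\frac{p_0\Delta_t}4 .$$
Also $3L\sqrt\ell\le p_0\Delta_t/4$, because $\Delta_t\ge H^{1/4}/\sqrt\ell$ and $L\ell=O(H^{1/5})$. For $t\ge2$, Lemma 1 now gives
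$$\mathbb E\big[I_t(A_t+3L\sqrt\ell)\big]\le\tfrac12p_0\,\mathbb E[I_t\Delta_t]\le\tfrac12\,\mathbb E[R_t-R_{t-1}].$$
The term $t=1$ has mean at most $\sqrt H$, and $\mathbb ER_1=0$. Taking expectations in (7) and using (F2), we obtain
$$\mathbb ER_T\le C\sqrt{H\ell}+\tfrac12\,\mathbb ER_T .\qquad\blacksquare$$

### E. Proof of Theorem 3

We may assume that $(\ln H)/\sigma\le H^\eta$, where $\eta>0$ is a small constant depending on $\alpha$ and $b$. Otherwise the theorem follows from (1) by taking $A\ge1/\eta$. Set
$$p:=H^{-1/4},\quad\Delta:=\sigma\sqrt{H/\ell},\quad\gamma:=\frac{\Delta}{140\ell},\quad G:=18\sqrt{H\ell},\quad\rho:=\frac G\gamma .$$
Then $L=O(\ell H^{1/4})$ and $G(h)\le G$. Since $\rho=2520\ell^2/\sigma$, a small enough $\eta$ ensures that $2^b\le\rho\le p^{-b/2}$.

*Step 1: The hot set.* For independent perturbations $g$ and $g'$, define
$$q(N):=\mathbb P\big(\psi(N)\,(p^{-b}g-2^bg')>G\big).$$
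This function is non-increasing in $N$. Declare a node hot if $N<K$ or $q(N)\ge p$.

A child $w$ with more than $(1-p)N$ visits has bonus at most $2^b\psi(N)g_w$. Any other child $a$ has bonus at least $p^{-b}\psi(N)g_a$. If their values differ by at most $G$, then $a$ beats $w$ with probability at least $q(N)$. The rule is therefore $p$-balancing.

*Step 2: Few detours occur at cold nodes.* A *detour* is a step with loss greater than $\gamma$. It is *cold* if it starts at a cold node. We show that whp every simulation makes at most $d$ cold detours, where $d$ depends only on $\alpha$.

A detour into a child with $n(a)<\sqrt p\,N$ divides the count by more than $H^{1/8}$. A simulation makes at most $8\alpha$ of these.

Call the other cold detours *large*. Suppose that the step to $a$ would be a large detour, and let $w$ be a child of maximal value. Selecting $a$ requires
$$\psi(N)\,(p^{-b/2}g_a-g_w)>\gamma .$$
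Multiply by $\rho$ and use $2^b\le\rho\le p^{-b/2}$. This gives $\psi(N)(p^{-b}g_a-2^bg_w)>G$, an event of probability $q(N)<p$.

Thus, whenever a large detour is available, one is taken with probability at most $Kp$. If none is taken, the count is multiplied by at most $1-\sqrt p$. The latter can happen at most $\ell/\sqrt p$ times in a simulation. The probability of at least $d':=\lceil9(\alpha+2)\rceil$ large detours is therefore at most
$$\big(\ell/\sqrt p+d'\big)^{d'}(Kp)^{d'}\le\big(2K\ell\sqrt p\big)^{d'}\le H^{-\alpha-2}.$$
A union bound over the simulations proves the claim with $d:=\lceil8\alpha\rceil+d'$.

*Step 3: Local records.* A simulation through $v$ is *$v$-competitive* if it is the first visit to $v$, or if it reaches a new leaf and approaches $Q(v)$ within $\Delta$. Lemma 1 applies because $s_t\ge\sigma\sqrt H$.

Regard each $v$-competitive simulation after the first as a trial, which succeeds if it raises $Q(v)$ by at least $\Delta$. By (F1), whp the following holds for all visited $v$ and all times. If there have been $J$ $v$-competitive simulations, then since its first visit $Q(v)$ has increased by at least
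$$\Delta\big(p_0(J-1)/2-32\ell\big).\tag{8}$$

From now on we assume $\mathcal E$, (8), and the conclusions of Step 2 and Lemmas 2 and 3. The remaining argument is deterministic.

*Step 4: Chains.* The *branch node* of a simulation that reaches a new leaf is the upper endpoint of its first fresh edge. Its *entry node* is the lower endpoint of that edge. A *chain below $v$* is a sequence $t_1<\dots<t_k$ of such simulations satisfying two conditions:

- The branch node of $t_1$ is $v$ or a descendant of $v$.
- The branch node of $t_{i+1}$ is a descendant of the entry node of $t_i$, at least $L$ levels below that entry node.

Let $k$ be the greatest length of a chain below $v$ among the first $\tau$ simulations. After these simulations,
$$Q(v)-S(v)\le3\sqrt\ell\,\Big(kL+\sqrt{(k+1)H}+\sqrt H\Big).\tag{9}$$

To see this, divide the path from $v$ to its best explored leaf into runs, according to the simulation that first traversed each edge. Every run, except possibly the first, starts at the branch node of its simulation. Among those branch nodes, select greedily from the top nodes whose depths differ by more than $L$. The corresponding simulations form a chain.

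All these branch nodes therefore lie in at most $k$ windows of $L$ edges. The rest of the path consists of at most $k+1$ runs, each contained in one fresh part. The event $\mathcal E$ and the Cauchy–Schwarz inequality give (9).

The first return through $v$ is at least $S(v)-6\sqrt{H\ell}$. Comparing (8) with (9), the number $J$ of $v$-competitive simulations up to time $\tau$ satisfies
$$J+1\le\frac{C\ell}{\sigma}\Big(\sqrt{k+1}+\frac{kL}{\sqrt H}\Big).\tag{10}$$

*Step 5: Induction on the number of detours.* Say that $(v,\tau)$ has *order at most $j$* if every simulation through $v$ up to time $\tau$ makes at most $j$ cold detours starting at $v$ or below. Let $F_j$ be the greatest length of a chain below $v$ up to time $\tau$, over all such pairs. Put $F_{-1}:=0$.

Take a pair of order at most $j$ and a longest chain, of length $k\ge1$. We claim that
$$k\le(J+1)(F_{j-1}+2).\tag{11}$$
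Removing the $v$-competitive simulations leaves at most $J+1$ time intervals. Suppose that $t_i,\dots,t_{i'}$ lie in one of them, and let $w$ be the entry node of $t_i$.

Every leaf below $w$ reached by time $t_{i'}$ was first reached in this interval, by a simulation that was not $v$-competitive. Hence each later simulation through $w$, up to time $t_{i'}$, sees $Q(w)<Q(v)-\Delta$. By Lemma 3, it makes a detour between $v$ and $w$. If $w$ is cold at that time, this detour is cold. If $w$ is hot, the simulation makes no cold detour starting at $w$ or below.

- If $j\ge1$, it follows that $(w,t_{i'})$ has order at most $j-1$. Since $t_{i+1},\dots,t_{i'}$ is a chain below $w$, we get $i'-i\le F_{j-1}$.
- If $j=0$, then $i'=i$. Otherwise $t_{i+1}$ would pass through more than $L$ old nodes starting at $w$. By Lemma 2, $w$ would be cold, and $t_{i+1}$ would make a cold detour at or below $v$.

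Each interval thus contains at most $F_{j-1}+1$ members of the chain, and at most $J$ members were removed. This proves (11).

Put $x_j:=F_j+2$. Inequalities (10) and (11) give
$$k\le\frac{C\ell}\sigma\,x_{j-1}\Big(\sqrt{k+1}+\frac{kL}{\sqrt H}\Big).$$
Recall that $L/\sqrt H=O(\ell H^{-1/4})$. If $x_{j-1}\le H^{1/8}$ and $\eta$ is small, the term linear in $k$ on the right is at most $k/2$. It follows that $x_j\le B^2x_{j-1}^2$ with $B=C'\ell/\sigma$.

Choose $\eta$ so small that $(2B^2)^{2^{d+1}}\le H^{1/8}$. Induction from $x_{-1}=2$ then gives
$$B^2x_j\le(2B^2)^{2^{j+1}}\qquad(0\le j\le d).$$

By Step 2, $(\text{root},T)$ has order at most $d$. Since $x_dL\le\sqrt H$, inequality (9) yields $R_T\le C\sqrt{H\ell\,x_d}$. Fact (F2) and $\ell\le(\alpha+1)\ln H$ complete the proof. $\blacksquare$

### F. Proofs of Theorem 4 and Corollary 1

Let $W(v)$ be the average of $Y$ over all leaves below $v$. Then $W(v)$ is the average of $W$ over the children of $v$. Let $v_0$ be the root, and let $v_{k+1}$ be the child of $v_k$ with the largest $W$.

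We use the following independence property. Consider a linear form in the rewards below $v$ whose coefficients sum to zero on each level and over the terminal rewards. It is uncorrelated with every $W(x)$ with $\operatorname{depth}(x)\le\operatorname{depth}(v)$. Being jointly Gaussian with these variables, it is independent of them.

The differences $W(a)-W(v)$, for children $a$ of $v$, are such forms. Their joint distribution is therefore unchanged by conditioning on $v=v_k$. The variables $W(a)-S(v)$ are i.i.d. centered Gaussians with variance at least $\sum_{i=0}^{h(a)}K^{-i}$. Summing the expected increments gives
$$\mathbb EY(v_H)=\mathbb EW(v_H)\ge\Big(e_K\sqrt{K/(K-1)}-o(1)\Big)H.\tag{12}$$
Put $\delta:=H^{-4/3}$. With probability $1-O(H\delta)$, every $v_{k+1}$ exceeds its siblings in $W$ by more than $2\delta$.

Draw the tie-breaking randomness at each node in advance. The first $Km$ visits to any node $u$ then follow routes below $u$ that are independent of the rewards. Let $\mu_u(n)$ be the average return of the first $n\le Km$ of these routes.

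A descendant $i$ levels below $u$ lies on $\lfloor nK^{-i}\rfloor$ or $\lceil nK^{-i}\rceil$ of the $n$ routes. On each level, the coefficients of $\mu_u(n)-W(u)$ thus sum to zero. They have absolute value at most $1/n$ and absolute sum at most $2$. The same holds for the terminal rewards. Given the routes, this error is centered Gaussian with variance at most $4H/n$, and it is independent of whether the parent of $u$ lies on $(v_k)$.

Since $m=H^4$, a union bound shows that, with probability $1-o(1)$,
$$|\mu_u(n)-W(u)|\le\delta$$
for every child $u$ of every $v_k$ and all $m\le n\le Km$.

Assume these events. We show by induction on time that $v_k$ selects $v_{k+1}$ whenever $n(v_k)\ge Km$. Suppose that this has held so far. We first check, from the leaf upward, that the mean at $v_k$ is at least $W(v_k)-\delta$ whenever $k\ge1$ and $n(v_k)\ge m$.

This is already known for the leaf and for $n(v_k)\le Km$. If $n=n(v_k)>Km$, each child other than $v_{k+1}$ has exactly $m$ visits. The sum of the returns through $v_k$ is then at least
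$$m\sum_aW(a)+(n-Km)\,W(v_{k+1})-n\delta\ge n\,(W(v_k)-\delta).$$
Consequently, whenever $n(v_k)\ge Km$, the mean at $v_{k+1}$ is at least $W(v_{k+1})-\delta$. This exceeds the mean at each sibling, which completes the induction.

The search therefore reaches $v_H$ within $KmH=KH^5$ simulations. Theorem 4 follows from (12) and (F2).

For $K=2$, the constant in (12) is $\sqrt{2/\pi}>\frac23\sqrt{2\ln2}$. Corollary 1 follows from (1) and Theorem 2. $\blacksquare$

### G. Proof of Theorem 5

Let $n_0:=\lceil\sqrt T\rceil$. An edge becomes *heavy* when it has been traversed $n_0$ times. After each simulation, reveal the rewards of the newly heavy edges, one at a time from the top down. The planner may ignore this extra information.

All observations are adaptively chosen linear forms of a Gaussian vector, so the posterior is Gaussian. Let $M_e$ be the posterior mean of $X_e$, stopped just before $e$ is revealed. It is zero until $e$ is first traversed. Its increments are conditionally centered Gaussians, and their conditional variances sum to the decrease in the posterior variance of $X_e$.

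Suppose that $e$ is unrevealed and that its lower endpoint has height $h\ge1$. No edge below $e$ has been revealed, and at most $n_0$ leaves below $e$ have been observed. Let $f$ equal $1$ on $e$, equal $-1/h$ on every traversed edge below $e$, and vanish elsewhere. Adding $f$ to the rewards changes no observation, and $\|f\|^2\le1+n_0/h$.

The posterior variance of $X_e$ is the squared norm of the projection of its coordinate vector onto the null space of the observations. It is therefore at least $1/\|f\|^2\ge1-n_0/h$. So the conditional variances of $M_e$ sum to at most $2n_0/(h+1)$, a bound that also holds trivially for $h=0$.

Apply the exponential martingale inequality and a union bound over the at most $HT$ traversed edges. Whp,
$$M_e\le4\sqrt{n_0\ell/(h+1)}\tag{13}$$
for all edges at all times. In the same way, whp every terminal reward has posterior mean at most $3\sqrt{H\ell}$.

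When $e$ is revealed, the residual $X_e-M_e$ is conditionally centered Gaussian with variance at most $1$. Partition the heavy edges into *strands* as they are revealed. The first heavy child of an edge continues that edge's strand, and every other heavy edge starts a new strand. The number of strands equals the number of leaves of the heavy tree. This is at most $T/n_0\le\sqrt T$, because those leaves are traversed by disjoint sets of simulations.

Whp, for every strand and every $j$, the first $j$ residuals sum to at most $3\sqrt{j\ell}$. The heavy part of any plan consists of initial segments of distinct strands, with total length at most $H$. By the Cauchy–Schwarz inequality, its residuals sum to at most $3T^{1/4}\sqrt{H\ell}$.

The return of the best simulated plan has been observed, so it equals its final posterior mean. That mean is the sum of the residuals on the plan's heavy edges, the values $M_e$ on all its edges, and the posterior mean of its terminal reward. Using (13), whp
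$$R_T\le3T^{1/4}\sqrt{H\ell}+8\sqrt{n_0H\ell}+3\sqrt{H\ell}.$$
Fact (F2) completes the proof. $\blacksquare$
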